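# Spurious Local Minima in the Canonical Decomposition of Random Third-Order Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the least squares approximation, by $r$ rank-one terms, of a real $n\times n\times n$ tensor that is a sum of $R$ rank-one terms with independent Gaussian factors. Let $R$ be large, $R\le r\le cR^{3/2}$ and $n\ge R((r-R+1)\log R)^C$, where $c$ and $C$ are absolute constants. It is shown that with high probability the problem has a local minimum with nonzero residual whose Hessian is positive definite modulo scaling. The ALS algorithm converges locally linearly to this wrong solution. If $n\ge R^C$ and $R\le r=O(R)$, there are such minima that leave almost the whole tensor unexplained. The proof uses rigid decompositions of the diagonal tensor which come from elliptic quadrics in characteristic two.

**Key words.** ALS, canonical decomposition, spurious local minima, overparametrization, random tensors

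**AMS subject classifications.** 15A69, 65K10, 90C26, 51E22

## 1. Introduction

Canonical (CP, PARAFAC) decompositions are usually computed by minimizing the least squares error over the factor matrices, most often by alternating least squares (ALS) [11]. Uschmajew [15] proved that ALS converges locally linearly to every local minimum at which the Hessian is positive definite modulo the scaling of the factors. We call such minima *nondegenerate*. Quantitative versions near an exact orthogonal or incoherent decomposition are given in [10].

The local theory does not say which points are nondegenerate minima. One would like to know that for a well-behaved tensor of rank $R$, fitted with $r\ge R$ terms, they are all exact decompositions. The natural test case is a tensor with random factors in a dimension $n$ much larger than $R$. Its factors are nearly orthogonal, and its rank-$R$ decomposition is unique, well conditioned, and computable by linear algebra [12].

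Several related problems have no spurious local minima. This holds for specially designed objectives for orthogonal tensors [8], for a regularized Tucker problem [6] and, under rank conditions, for tree networks [7]. For the rank-one objective of random overcomplete tensors it holds above a certain level [9]. In the other direction, ALS has been observed to stall at poor solutions [13], critical points of the symmetric problem were studied through their symmetries in [1], and a particular symmetric tensor with a bad overparametrized local minimum was constructed in [16]. A variant of ALS converges globally with $O(R^2)$ terms under conditioning assumptions [2], and the question whether superlinearly many terms are necessary is taken up in [17]. To our knowledge it has remained open whether the ordinary least squares problem has spurious local minima for typical incoherent tensors, even for $r=R$.

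We show that it has, for real tensors of order three, and that the minima are nondegenerate. Let $R$ be large. The following statements hold with high probability for Gaussian factors.

- There is a nondegenerate spurious local minimum for every $r$ with $R\le r\le cR^{3/2}$, provided that $n\ge R((r-R+1)\log R)^C$ (Theorem 3.6). For $r=R$ the condition is $n\ge R(\log R)^C$.
- For fixed $\epsilon>0$, $R\le r\le R/\epsilon$ and $n\ge R^C$, there is such a minimum with relative squared error at least $1-\epsilon$ (Theorem 3.7).

Thus linear convergence of ALS to a locally unique limit does not indicate that the limit is correct, and adding up to $cR^{3/2}$ terms does not repair this. The exponent $3/2$ cannot be raised beyond $2$ (Proposition 2.1). Both results follow from a deterministic existence theorem (Theorem 3.4).

The main ingredient is a decomposition of the diagonal tensor of size $q^2$ into $q^3$ terms which cannot be deformed, except by the symmetries of that tensor. Obtaining decompositions from group characters is a standard device in fast matrix multiplication [5]. Our index set is a tricolored sum-free set in the sense of [3], derived from the elliptic quadric of Bose [4]. What we add is the rigidity of this decomposition, and a mechanism by which the components that are left out hold it in place.

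**Notation.** By $(\cdot,\cdot)$ and $\|\cdot\|$ we denote the Euclidean inner product and norm, and by $f'$, $f''$ the derivative and the Hessian of $f$. The mode index $\mu\in\{1,2,3\}$ is a superscript and is read modulo 3. The letters $c,C$ denote positive absolute constants whose values may change. For a vector $h$, the diagonal matrix with entries $e^{h_i}$ is written $e^h$.

## 2. The least squares problem

For $\mathbf x=(X^1,X^2,X^3)\in(\mathbb R^{n\times r})^3$ with columns $x_j^\mu$, and $\mathcal T\in\mathbb R^{n\times n\times n}$, let

$$\tau(\mathbf x)=\sum_{j=1}^r x_j^1\otimes x_j^2\otimes x_j^3,\qquad f(\mathbf x)=\tfrac12\|\mathcal T-\tau(\mathbf x)\|^2 .$$

We use the symbol $\tau$ for factor matrices of any size. A *rescaling* multiplies the three factors of each term by positive numbers with product one. A local minimum $\mathbf x^*$ without zero columns is *nondegenerate* if the null space of $f''(\mathbf x^*)$ is the $2r$-dimensional tangent space to its rescalings. This is Assumption 1 of [15]. It is *spurious* if $f(\mathbf x^*)>\inf f$. For $r\ge\operatorname{rank}\mathcal T$ this means $f(\mathbf x^*)>0$.

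We recall [15, Theorem 3.3]. Let $\mathbf x^*$ be a nondegenerate local minimum, rescaled so that the three factors of each term have equal norms. Then ALS, with this normalization applied after every cycle, converges linearly to $\mathbf x^*$ from all starting points in a neighborhood. By the implicit function theorem, a nondegenerate minimum also persists under all small perturbations of $\mathcal T$.

The matrix with columns $x_j^{\mu+1}\otimes x_j^{\mu+2}$ is called the $\mu$th *Khatri–Rao matrix* of $\mathbf x$.

**Proposition 2.1.** *If $\operatorname{rank}\mathcal T\le R$ and $f$ has a nondegenerate local minimum, then $r\le R^2$.*

*Proof.* A nonzero variation of a single factor matrix is not tangent to the rescalings. Hence the three Khatri–Rao matrices have full column rank. The normal equations then show that each $x_j^\mu$ lies in the span of the mode-$\mu$ fibers of $\mathcal T$, which has dimension at most $R$. So the $r$ independent vectors $x_j^2\otimes x_j^3$ lie in a space of dimension at most $R^2$. □

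## 3. Construction of spurious local minima

The idea is as follows. Let first $\mathcal T=\sum_{i\le R}e_i\otimes e_i\otimes e_i$. Spend all $r$ terms on an exact decomposition of only $k<R$ of its components, with Khatri–Rao matrices of full column rank. Moving towards a missing component then has a quadratic cost and only a cubic gain, so we are at a local minimum.

Such minima come in continuous families, and a perturbation of $\mathcal T$ can tilt a family so that no minimum survives. We therefore construct a decomposition whose family is just an orbit of diagonal scalings (Sect. 3.1). We then find conditions under which the tilt has a nondegenerate minimum on this orbit (Sect. 3.2).

### 3.1. A rigid decomposition of the diagonal tensor

Let $q\ge4$ be a power of $4$. Put $F=\mathbb F_q$ and $V=\mathbb F_{q^2}$, and fix $\omega\in F$ with $1+\omega+\omega^2=0$. Let

$$N(x)=x^{q+1},\qquad \beta(x,y)=xy^q+x^qy,\qquad b(x)=\beta(x,1)=x+x^q .$$

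These maps take values in $F$. The form $\beta$ is $F$-bilinear and nondegenerate, $N(x+y)=N(x)+N(y)+\beta(x,y)$, and $N(\lambda x)=\lambda^2N(x)$ for $\lambda\in F$.

A *circle* with center $z$ is a set $\{s\in V: N(s+z)=\nu\}$ with $\nu\ne0$. It has $q+1$ points. It meets every affine $F$-line, and every other circle, in at most two points. A function of $N(s+z)$ is called *radial about* $z$.

Let $G=V\times F$ and define $\alpha^\mu\colon V\to G$ by $\alpha^\mu(x)=\omega^{\mu-1}(x,N(x))$. The $q^3$ additive characters $\chi$ of $G$ take the values $\pm1$. We define $\mathbf y=(Y^1,Y^2,Y^3)$ by the real $q^2\times q^3$ matrices

$$Y^\mu_{x,\chi}=q^{-1}\chi(\alpha^\mu(x)).$$

Every pair $(y,z)\in V^2$ can be written uniquely as $(w+s,\,w+\omega^2s)$, with $w=\omega y+\omega^2z$. We partition $V^2$ into *cells* according to the value of $(w,N(s))$. The cells with $s=0$ are the singletons $\{(y,y)\}$. The others are called *large*. A large cell consists of $q+1$ pairs with $y\ne z$, any two of which differ in both entries.

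**Lemma 3.1.** *We have $\tau(\mathbf y)=\sum_{x\in V}e_x\otimes e_x\otimes e_x$. Each Khatri–Rao matrix of $\mathbf y$ has all $q^3$ singular values in $[q^{-1/2},2]$, and its range consists of the functions on $V^2$ that are constant on cells.*

*Proof.* Expanding the norms gives

$$\alpha^2(w+s)+\alpha^3(w+\omega^2s)=\alpha^1(w)+(0,\omega^2N(s)).\tag{3.1}$$

Hence $\alpha^1(x)+\alpha^2(y)+\alpha^3(z)=0$ if and only if $x=y=z$. The first claim follows from the orthogonality of characters.

By (3.1), the map $(y,z)\mapsto\alpha^{\mu+1}(y)+\alpha^{\mu+2}(z)=\omega^{\mu-1}(\alpha^2(y)+\alpha^3(z))$ is onto $G$, and its fibers are the cells. The Khatri–Rao matrix sends a vector $(t_\chi)$ to the composition of $q^{-2}\sum_\chi t_\chi\chi$ with this map. So its squared singular values are $1/q$ and $(q+1)/q$, and its range is as stated. □

Let

$$H=\Big\{h=(h^1,h^2,h^3)\in(\mathbb R^V)^3:\ \textstyle\sum_\mu h^\mu=0,\ \ \sum_xh_x^\mu=0\text{ for each }\mu\Big\}.$$

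For $h\in H$ put $e^h\mathbf y=(e^{h^\mu}Y^\mu)_\mu$. Then $\tau(e^h\mathbf y)=\tau(\mathbf y)$. The next lemma states that, apart from rescalings, there are no other infinitesimal deformations.

**Lemma 3.2.** *The null space of $\tau'(\mathbf y)$ is the orthogonal sum of $\{(\operatorname{diag}(h^\mu)Y^\mu)_\mu:h\in H\}$ and the tangent space to the rescalings. The nonzero singular values of $\tau'(\mathbf y)$ are at least $q^{-C}$.*

*Proof.* A variation of $Y^\mu$ can be written uniquely as $Y^\mu_{x,\chi}\sum_{g\in G}\chi(g)u_g^\mu(x)$. Its image under $\tau'(\mathbf y)$ has at $(x,y,z)$ the entry $u_g^1(x)+u^2_g(y)+u^3_g(z)$, where $g=\alpha^1(x)+\alpha^2(y)+\alpha^3(z)$. So for each $g$ we have to solve

$$u^1(x)+u^2(y)+u^3(z)=0\quad\text{whenever}\quad\alpha^1(x)+\alpha^2(y)+\alpha^3(z)=g.\tag{3.2}$$

Constant solutions correspond to rescalings. For $g=0$, the solutions with mean zero form $H$. We show that for $g=(g_1,g_2)\neq0$ all solutions are constant. By (3.1), the triples in (3.2) are

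$$(w+g_1,\ w+s,\ w+\omega^2s)\quad\text{with}\quad\omega^2N(s)=g_2+N(g_1)+\beta(w,g_1).$$

Fix a nontrivial additive character $\psi$ of $F$, and write the characters of $V$ as $\psi_\xi=\psi(\beta(\xi,\cdot))$. We need the following fact.

$(*)$ *For $\xi\ne0$ the functions $1$, $\psi_\xi(s)$, $\psi_\xi(\omega^2s)$ are linearly independent on every circle.*

Indeed, $\beta(\xi,\cdot)$ takes more than $q/2$ values on a circle, and the map $\lambda\mapsto(\psi(\lambda),\psi(\omega^2\lambda))$ takes each sign pair $q/4$ times on $F$. Thus at least three sign pairs occur. Any three of the vectors $(1,\pm1,\pm1)$ are independent, which proves $(*)$.

If $g_1=0$, then $w$ is arbitrary and $s$ runs through a circle. A Fourier transform in $w$ and $(*)$ show that the $u^\mu$ are constant.

Let $g_1\ne0$. After multiplying all points by $g_1^{-1}$ and shifting the arguments of the $u^\mu$, the system becomes

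$$u^1(w)+u^2(w+s)+u^3(w+\omega^2s)=0\quad\text{whenever}\quad b(w)=\omega^2N(s).$$

It is invariant under translations of $w$ by $F=\ker b$. Decomposing into characters of $F$, we may assume $u^\mu(w)=\psi_\xi(w)\tilde u^\mu(b(w))$, where either $\xi=0$ or $\psi_\xi$ is nontrivial on $F$. Under the constraint we have $b(w+s)=\omega^2(N(s+\omega)+\omega^2)$ and $b(w+\omega^2s)=\omega^2(N(s+1)+1)$. The system therefore reads

$$U_1(s)+\psi_\xi(s)U_2(s)+\psi_\xi(\omega^2s)U_3(s)=0\qquad(s\in V),\tag{3.3}$$

where $U_1,U_2,U_3$ are radial about $0,\omega,1$, respectively, and $U_\mu$ takes the same values as $\tilde u^\mu$.

*Case $\xi=0$.* The Fourier transform preserves functions that are radial about $0$. So (3.3) transforms into

$$\hat U_1(\zeta)+\psi_\omega(\zeta)\hat U_2(\zeta)+\psi_\omega(\omega^2\zeta)\hat U_3(\zeta)=0,$$

where $\hat U_\mu$, the transform of the recentered $U_\mu$, is radial about $0$. By $(*)$, all $\hat U_\mu$ vanish for $\zeta\ne0$. Hence the $U_\mu$ are constant.

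*Case $\psi_\xi$ nontrivial on $F$.* We show that the $U_\mu$ vanish. They are invariant under $s\mapsto s^q=s+b(s)$. Add and subtract the equations (3.3) at $s$ and $s^q$. With $\lambda=b(s)$, we obtain

$$U_1(s)=0,\quad U_2(s)=0,\quad\text{or}\quad U_3(s)=0$$

if $(\psi_\xi(\lambda),\psi_\xi(\omega^2\lambda))$ equals $(-,-)$, $(-,+)$, or $(+,-)$, respectively. So each $U_\mu$ vanishes on $q/4$ of the lines $b(s)=\lambda\ne0$.

The values of $N$ on the line $b(s)=1$ form a coset of $\{a+a^2:a\in F\}$ that does not contain $0$. Write it as $\{\ell=1\}$ with an $\mathbb F_2$-linear functional $\ell$ on $F$. For $z\in F$, the circle $N(s+z)=\nu$ then misses the line $b(s)=\lambda\neq0$ exactly if $\ell(\nu/\lambda^2)=0$. Now $q/4$ distinct nonzero functionals span a space with at least $q/2$ elements, so they have at most one common zero $\nu\neq0$. Consequently $U_\mu$ is supported on its center and at most one circle, say with parameter $\nu_\mu$.

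If $q\ge16$, this circle has at least 17 points, of which at most six lie in the supports of the other two functions. By (3.3), $U_\mu$ vanishes on it.

If $q=4$, let $b(s)=\lambda_\mu$ be the line found above for $U_\mu$. The sign pairs give $\lambda_2=\omega\lambda_3$ and $\lambda_1=\omega^2\lambda_3$. Suppose that some $U_\mu$ is nonzero on its circle. Of the five points of this circle, one has $b(s)=0$ and none has $b(s)=\lambda_\mu$, so the circle meets both remaining lines. By (3.3), all three functions are then nonzero on their circles, and any two of the circles meet on the line of the third function. Comparing $N(s)$, $N(s+\omega)$ and $N(s+1)$ at these points gives

$$\nu_1+\nu_2=\omega\lambda_3+\omega^2,\qquad\nu_1+\nu_3=\lambda_2+1,\qquad\nu_2+\nu_3=\omega^2\lambda_1+\omega .$$

The sum of these equations is $0=\omega\lambda_3$, a contradiction.

Thus for every $q$ the $U_\mu$ are supported on their centers. The centers are distinct, so (3.3) gives $U_\mu=0$.

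Finally, suppose that the equations (3.2) hold up to errors of size $\eta$. For $q\ge16$, each of the boundedly many steps above is a Fourier transform, the inversion of a $3\times3$ sign matrix, or a signed sum of boundedly many equations. The conclusions therefore hold up to errors $q^C\eta$, which bounds the singular values. For $q=4$ it suffices to enlarge $C$. □

### 3.2. Selecting a point on the orbit

Let vectors $\gamma_l^\mu\in\mathbb R^V$ be given, for $l$ in a finite set $J$. They will be the scaled inner products of the missing components with the fitted ones. Let $P_\mu(h)$ be the orthogonal projector onto the range of the $\mu$th Khatri–Rao matrix of $e^h\mathbf y$, and put

$$\Phi(h)=\sum_\mu\sum_{l\in J}\|P_\mu(h)(\gamma_l^{\mu+1}\otimes\gamma_l^{\mu+2})\|^2 .$$

This function depends on the data only through the moments

$$Q^\mu\big((y,z),(y',z')\big)=\sum_{l\in J}\gamma^{\mu+1}_l(y)\,\gamma^{\mu+2}_l(z)\,\gamma^{\mu+1}_l(y')\,\gamma^{\mu+2}_l(z').$$

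We call the data *admissible* if there are $t\ge1$ and $\kappa\in\mathbb R$ such that

$$|Q^\mu(\pi,\pi')-\kappa\mathbf 1_{\pi=\pi'}-t|\le\epsilon_0t\tag{3.4}$$

for all $\mu$ and all pairs $\pi,\pi'$ in a common large cell. It is essential that the tolerance $\epsilon_0$, which is fixed by the next lemma, does not depend on $q$.

**Lemma 3.3.** *There is an absolute constant $\epsilon_0\in(0,1)$ such that, for admissible data, $\Phi$ has a critical point $h^*\in H$ with $\|h^*\|_\infty\le1$ and $\Phi''(h^*)\preceq-I$ on $H$.*

*Proof.* By Lemma 3.1, the range of $P_\mu(h)$ has an orthogonal basis with one vector for each cell. On its cell this vector equals $e^\eta$, where $\eta(y,z)=h_y^{\mu+1}+h_z^{\mu+2}$. Singletons and the number $\kappa$ contribute only constants to $\Phi$. Therefore

$$\Phi=\text{const}-t\,q^2(q^2-1)\,\Psi,$$

where $\Psi$ is the sum over $\mu$ of the average over all large cells of

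$$\varphi(\eta)=1-\frac{\langle e^\eta\rangle^2+\langle\!\langle \Delta(\pi,\pi')e^{\eta(\pi)+\eta(\pi')}\rangle\!\rangle}{\langle e^{2\eta}\rangle}.$$

Here the brackets are single and double averages over the cell, and $|\Delta|\le\epsilon_0$.

Adding a constant to $\eta$ does not change $\varphi$. Let $\|h\|_\infty\le\rho\le1$, and take gradients with respect to averaged inner products. Differentiation gives

$$\|\nabla\varphi(\eta)-2(\eta-\langle\eta\rangle)\|_\infty\le C(\rho^2+\epsilon_0),\qquad\varphi''(\eta)[\zeta,\zeta]\ge(2-C(\rho+\epsilon_0))\operatorname{Var}\zeta,\tag{3.5}$$

where $\operatorname{Var}\zeta=\langle\zeta^2\rangle-\langle\zeta\rangle^2$.

Let $\Psi_2$ be the quadratic form obtained from $\Psi$ by replacing $\varphi$ by $\operatorname{Var}$. It is invariant under cyclic shifts of $\mu$. It is also invariant under the doubly transitive group of maps $x\mapsto ax+a'$ of $V$, since these permute the cells. Hence $\Psi_2(h)=\theta\sum_\mu|h^\mu|^2$ on $H$ for some number $\theta$, where $|\cdot|^2$ is the mean square over $V$.

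We claim $\theta\ge1$. Each point lies on $q^2-1$ of the $q^2(q-1)$ circles, and all pairs of distinct points lie on equally many circles. So for a function $u$ of mean zero, the average over all circles of its squared circle mean is at most $|u|^2/(q+1)$. The large cells partition the pairs $y\ne z$, and either coordinate projection maps them bijectively to the circles. The $\mu$th part of $\Psi_2$ is therefore at least

$$\Big(1-\frac1{q^2-1}-\frac2{q+1}\Big)\big(|h^{\mu+1}|^2+|h^{\mu+2}|^2\big).$$

The factor is at least $1/2$, which proves the claim.

Averaging and the orthogonal projection onto $H$ are uniformly bounded in the maximum norm. So (3.5) yields $\|\nabla\Psi(h)-2\theta h\|_\infty\le C(\rho^2+\epsilon_0)$ on $H$. Choose a small absolute $\rho$ and put $\epsilon_0=\rho^2$. Then $h\mapsto h-\nabla\Psi(h)/(2\theta)$ maps $\{h\in H:\|h\|_\infty\le\rho\}$ into itself. By Brouwer's theorem it has a fixed point $h^*$, which is a critical point. The second estimate in (3.5) gives $\Psi''(h^*)[\zeta,\zeta]\ge\Psi_2(\zeta)\ge\|\zeta\|^2/q^2$. □

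### 3.3. Existence theorem

From now on let

$$\mathcal T=\sum_{i=1}^Ra_i^1\otimes a_i^2\otimes a_i^3,\qquad A^\mu=[a_1^\mu,\dots,a_R^\mu]\in\mathbb R^{n\times R},\qquad n\ge R.\tag{3.6}$$

For a set $I$ of indices, $\mathcal T_I$ and $A_I^\mu$ denote the corresponding partial sum and submatrix. We make the following incoherence assumption, with parameters $\delta>0$ and $\Lambda\ge1$.

**Assumption A.** *The singular values of each $A^\mu$ lie in $[1/2,2]$, and $(A^\mu)^TA^\mu=I+\delta\Gamma^\mu$ with $|\Gamma^\mu_{ij}|\le\Lambda$ for all $i,j$.*

Let $J$ be a nonempty set of indices. A *block* is a set of $q^2$ indices outside $J$, with $q\ge4$ a power of $4$, together with a bijection to $\mathbb F_{q^2}$. It is *admissible* if the data $\gamma_l^\mu(i)=\Gamma^\mu_{il}$, with $i$ in the block and $l\in J$, are admissible.

**Theorem 3.4.** *There is an absolute constant $C_0$ with the following property. Let Assumption A hold and let $|J|=p\ge1$. Let one or more disjoint admissible blocks of sizes $q_i^2$ be given, and put*

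$$m=p+\sum_iq_i^2,\qquad r=R-p+\sum_i(q_i^3-q_i^2).$$

*If $\delta\sqrt R\,(m\Lambda)^{C_0}\le1$, then the problem with $r$ terms has a nondegenerate local minimum $\mathbf x^*$ with*

$$\|\mathcal T-\tau(\mathbf x^*)-\mathcal T_J\|\le\delta\qquad\text{and}\qquad|2f(\mathbf x^*)-p|\le\tfrac12 .$$

*Proof.* We write $M$ for varying quantities of the form $(m\Lambda)^C$; note that $m\ge17$. The constant $C_0$ is chosen last. Let $K$ be the union of the blocks, and $I$ the set of indices outside $J\cup K$, which may be empty. We write $\mathbf x=(\mathbf s,\mathbf x_K)$, where $\mathbf s$ has one term for each index in $I$, and $\mathbf x_K$ has $q_i^3$ terms for the $i$th block.

*Step 1: the single terms.* Let $\mathbf s^0=(A_I^\mu)_\mu$, and let $\mathcal S$ be the orthogonal complement of the rescaling directions at $\mathbf s^0$. On $\mathbf s^0+\mathcal S$ consider

$$f_I(\mathbf s)=\|\mathcal T_J+\tau(\mathbf s^0)-\tau(\mathbf s)\|^2 .$$

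At orthonormal factor matrices the nonzero singular values of $\tau'$ are $1$ and $\sqrt3$, and the null space consists of the rescaling directions. Each $A_I^\mu$ arises from an orthonormal matrix by a map with singular values in $[1/2,2]$. Hence $\|\tau'(\mathbf s^0)S\|\ge c\|S\|$ on $\mathcal S$.

Contracting $\mathcal T_J$ with one vector $a_i^\mu$, $i\in I$, gives $O(M\delta)$, and contracting it with two gives $O(M\delta^2)$. It follows that $\|f_I'(\mathbf s^0)\|\le M\sqrt R\,\delta^2$ and $f_I''(\mathbf s^0)\succeq cI$. The third derivative is bounded by $M$ within distance one of $\mathbf s^0$. So $f_I$ has a critical point $\mathbf s^1$ with $\|\mathbf s^1-\mathbf s^0\|\le M\sqrt R\,\delta^2$ and $f_I''(\mathbf s^1)\succeq cI$. With $\mathbf s=\mathbf s^1+\delta^2S$ we obtain

$$\delta^{-4}f_I(\mathbf s)=\text{const}+\tfrac12f_I''(\mathbf s^1)[S,S]+O(M\delta^2).\tag{3.7}$$

*Step 2: the block terms.* Let now $\mathbf y$ be the direct sum of the decompositions of Sect. 3.1 for the blocks. Let $H$ be the direct sum of their spaces $H$, and $\Phi$ the sum of their functions $\Phi$.

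Lemma 3.2 remains true for this $\mathbf y$, with lower bound $1/M$. Indeed, varying the terms of one block in mode $\mu$ towards an index outside that block affects entries that no other variation affects, and it acts on them by a Khatri–Rao matrix from Lemma 3.1.

Let $E^\mu$ be the range of $A_K^\mu$. We parametrize the factor matrices of $\mathbf x_K$ by

$$X_K^\mu=A_K^\mu e^{h^\mu}(Y^\mu+\delta^2W^\mu)+\delta^2Z^\mu ,\tag{3.8}$$

where $h\in H$, $W\perp\ker\tau'(\mathbf y)$, and the columns of $Z^\mu$ are orthogonal to $E^\mu$. The error terms in (3.7) and below are understood together with their first and second derivatives in $(S,h,W,Z)$, on a region where $\|h\|_\infty\le2$ and the other variables have norm at most $M$.

Since $\tau(e^h\mathbf y)$ is the diagonal tensor, we have $\tau(\mathbf x_K)=\mathcal T_K+\delta^2v$, where $v$ is a sum of at most $M$ rank-one tensors. Each of their factors has norm at most $M$, and is either a column of some $Z^\mu$ or a vector in $E^\mu$. A term with $j\ge1$ factors of the first kind carries the coefficient $\delta^{2(j-1)}$. The directional derivatives of $v$ have the same form.

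The projections of the $a_l^\mu$, $l\in J$, onto $(E^\mu)^\perp$ are within $M\delta$ of an orthonormal system $\tilde a_l^\mu$ in $(E^\mu)^\perp$. With $\gamma_l^\mu=(\Gamma_{il}^\mu)_{i\in K}$, put

$$B_\mu=\sum_{l\in J}\tilde a_l^\mu\,(\gamma_l^{\mu+1}\otimes\gamma_l^{\mu+2})^T,$$

and let $D_\mu(h)$ be the $\mu$th Khatri–Rao matrix of $e^h\mathbf y$.

The terms of $v$ with $j=0$, and the three groups of terms with $j=1$, lie in mutually orthogonal subspaces. Moreover, $A_K^\mu$ is an isometry up to $M\delta$. Therefore

$$\|v\|^2=\|(e^{h^1}\otimes e^{h^2}\otimes e^{h^3})\tau'(\mathbf y)W\|^2+\sum_\mu\|Z^\mu D_\mu(h)^T\|^2+O(M\delta).$$

Next, $(A_K^\mu)^Ta_l^\mu=\delta\gamma_l^\mu$, so each factor in $E^\mu$ contributes a factor $\delta$ to an inner product with $\mathcal T_J$. In $\delta^{-2}(\mathcal T_J,v)$, the terms with $j=0,2,3$ are thus $O(M\delta)$, $O(M\delta)$ and $O(M\delta^2)$. The terms with $j=1$ give

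$$\delta^{-2}(\mathcal T_J,v)=\sum_\mu(B_\mu,Z^\mu D_\mu(h)^T)+O(M\delta).$$

Completing the squares, we find

$$\|v\|^2-2\delta^{-2}(\mathcal T_J,v)=F_0(h,W,Z)+O(M\delta),\tag{3.9}$$

where, with $Z^\mu(h)=B_\mu D_\mu(D_\mu^TD_\mu)^{-1}$,

$$F_0=\|(e^{h^1}\otimes e^{h^2}\otimes e^{h^3})\tau'(\mathbf y)W\|^2+\sum_\mu\|(Z^\mu-Z^\mu(h))D_\mu(h)^T\|^2-\Phi(h).$$

By Lemmas 3.1–3.3, the point $(h^*,0,Z(h^*))$ is critical for $F_0$, with Hessian at least $I/M$. The third derivative of $F_0$ is bounded by $M$. These bounds do not depend on $n$.

*Step 3: the coupling.* We have the identity

$$2f=f_I(\mathbf s)+\delta^4\|v\|^2-2\delta^2(\mathcal T_J,v)+2\delta^2(\tau(\mathbf s)-\tau(\mathbf s^0),v).\tag{3.10}$$

Let $\bar{\mathbf s}$ lie on the segment from $\mathbf s^0$ to $\mathbf s$, so that $\|\bar{\mathbf s}-\mathbf s^0\|\le M\sqrt R\,\delta^2\le\delta$. We claim that

$$\|\tau'(\bar{\mathbf s})^Tv\|\le M\delta .$$

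Terms of $v$ with $j\ge2$ are $O(M\delta^2)$. For a term $v^1\otimes v^2\otimes v^3$ with $j\le1$, the first component of its image has the columns $v^1\,(v^2,\bar s_i^2)(v^3,\bar s_i^3)$, $i\in I$. At least one of $v^2,v^3$ lies in its space $E^\mu$, so its inner products are at most $M\delta$ for every $i$. The inner products of the other have Euclidean norm at most $M$, because the factor matrices of $\bar{\mathbf s}$ have spectral norm at most $3$. The other two components are treated alike, and the claim follows.

Integration along the segment gives

$$\delta^{-2}(\tau(\mathbf s)-\tau(\mathbf s^0),v)=O(M\sqrt R\,\delta).\tag{3.11}$$

The same argument applies to the derivatives of $v$. Derivatives of first order in $S$ are $O(M\delta)$ by the claim, and those of second order in $S$ are $O(M\delta^2)$.

*Step 4: conclusion.* By (3.7) and (3.9)–(3.11),

$$2\delta^{-4}f=\text{const}+\tfrac12f_I''(\mathbf s^1)[S,S]+F_0(h,W,Z)+O(M\sqrt R\,\delta).$$

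If $C_0$ is large, this function has Hessian at least $I/M$ on a ball of radius $1/M$ about $(0,h^*,0,Z(h^*))$. Its gradient at the center is $O(M\sqrt R\,\delta)$. So for large $C_0$ it has a minimum in the interior of the ball, with positive definite Hessian.

Near this minimum, the variables $(S,h,W,Z)$ and the rescalings form local coordinates on $(\mathbb R^{n\times r})^3$. Indeed, at $W=0$ and $\mathbf s=\mathbf s^0$ the derivative of the parametrization in $(\delta^2S,h,\delta^2W,\delta^2Z)$ and the rescalings has an inverse bounded by $M$, by Lemma 3.2. At the minimum this derivative is perturbed by only $O(M\delta)$. Since $f$ does not depend on the rescalings, we have found a nondegenerate local minimum $\mathbf x^*$.

Its residual differs from $\mathcal T_J$ by $\tau(\mathbf s)-\tau(\mathbf s^0)+\delta^2v$, which has norm at most $M\sqrt R\,\delta^2\le\delta$. Finally, $\|\mathcal T_J\|^2=p+O(M\delta)$. □

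Tensors whose factors have a prescribed common inner product are standard test problems [14]. When this inner product is small, the theorem applies directly.

**Corollary 3.5.** *Let the $a_i^\mu$ be unit vectors with $(a_i^\mu,a_j^\mu)=\delta$ for $i\ne j$, where $0<\delta\le R^{-C}$. Let $q\ge4$ be a power of $4$ and $q^2\le k<R$. Then for any $k$ of the components there is a nondegenerate local minimum with $r=k+q^3-q^2$ terms which represents their sum up to an error $\delta$.*

*Proof.* Let $J$ consist of the other $p=R-k$ indices, and take any block of size $q^2$. All moments $Q^\mu$ equal $p$, so (3.4) holds with $t=p$ and $\kappa=0$. □

For $R=r=q^3$ and $k=q^2$ this is a minimum, at the correct rank, that recovers only $R^{2/3}$ components. The smallest such instance is $R=r=64$.

### 3.4. Random tensors

Let the $a_i^\mu$ in (3.6) be independent with distribution $\mathcal N(0,I/n)$. Put $\delta=n^{-1/2}$ and $\Lambda=\log R$. If $R$ is large and $n\ge R\log R$, the standard tail bounds for inner products and extreme singular values of Gaussian matrices show that Assumption A holds with probability at least $1-R^{-2}$.

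Conditionally on the vectors with indices in a fixed set $J$, the rows $(\Gamma_{il}^\mu)_{l\in J}$ with $i\notin J$ are independent centered Gaussian vectors with covariance $(A_J^\mu)^TA_J^\mu$. It remains to find admissible blocks among these rows.

**Theorem 3.6.** *There are absolute constants $c,C,R_0$ such that for $R\ge R_0$ the following holds with probability at least $1-1/R$. For every $r$ with*

$$R\le r\le cR^{3/2}\qquad\text{and}\qquad n\ge R\big((r-R+1)\log R\big)^C,$$

*the problem with $r$ terms has a nondegenerate spurious local minimum. In particular, ALS converges linearly to a point with nonzero residual from an open set of starting points.*

*Proof.* Let $J_0$ consist of the last 48 indices. Call $i\notin J_0$ *suitable* if $1\le\Gamma_{il}^\mu\le(1+\epsilon_0)^{1/4}$ for all $l\in J_0$ and all $\mu$. Condition on matrices $A^\mu_{J_0}$ with singular values in $[1/2,2]$. The indices are then suitable independently, each with probability at least an absolute constant. Hence there are at least $c_1R$ suitable indices, with an absolute $c_1>0$, except with probability $e^{-cR}$.

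Given $r$, choose $p\in\{1,\dots,48\}$ such that $48$ divides $r-R+p$, and take $J\subseteq J_0$ of size $p$. For $q=4,16,64,\dots$ the numbers $q^3-q^2$ are multiples of the first one, which is $48$, and consecutive ratios are at most $80$. A greedy expansion therefore gives

$$r-R+p=\sum_i(q_i^3-q_i^2),\qquad\sum_iq_i^2\le C(r-R+p)^{2/3}.$$

If $c$ is small and $R$ is large, the last sum is at most $c_1R$. So we can form disjoint blocks of these sizes from suitable indices. They satisfy (3.4) with $t=p$ and $\kappa=0$.

Since $m\le C(r-R+1)$, the condition on $n$ implies the smallness condition of Theorem 3.4. The resulting minimum has $f\ge1/4$, whereas $\min f=0$. □

These minima miss at most 48 components. We now show that almost all components can be missed.

**Theorem 3.7.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon<1$, $R\ge R_0(\epsilon)$, $n\ge R^C$ and $R\le r\le R/\epsilon$. Then with probability at least $1-1/R$ the problem with $r$ terms has a nondegenerate local minimum $\mathbf x^*$ with*

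$$\|\mathcal T-\tau(\mathbf x^*)\|^2\ge(1-\epsilon)\|\mathcal T\|^2 .$$

*Proof.* Fix a power $q$ of $4$ with $q-1\ge16/\epsilon^2$. Let $k$ be the smallest integer with $k\ge\epsilon R/2$ and $k\equiv r$ modulo $q^3-q^2$. Let $J$ consist of the last $p=R-k$ indices.

We need $(r-k)/(q^3-q^2)$ disjoint admissible blocks of size $q^2$. Together they contain $(r-k)/(q-1)\le k/8$ indices. Once they are found, Theorem 3.4 applies with $m\le R$. It gives the claim, because $p=(1-\epsilon/2)R-O_\epsilon(1)$ and, under Assumption A, $\|\mathcal T\|^2=R+o(1)$.

Multiplying the rows $(\Gamma_{il}^\mu)_{l\in J}$ by $((A_J^\mu)^TA_J^\mu)^{-1/2}$ produces independent standard normal variables $g_{il}^\mu$. Under Assumption A this changes each moment $Q^\mu$ by $O(R^4\delta)=o(1)$. So it suffices to verify (3.4) for the $g_{il}^\mu$ with tolerance $\epsilon_0/2$.

Divide $\{1,\dots,k\}$ into groups of a size $L$ to be chosen, discarding a remainder. For indices in one group define

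$$\sigma_y^\mu=p^{-1/2}\sum_l\big((g_{yl}^\mu)^2-1\big).$$

Define also the *mixed statistics*

$$p^{-1/2}\sum_l\big((g_{yl}^{\mu+1})^2-1\big)\big((g_{zl}^{\mu+2})^2-1\big)\quad(y\ne z),$$

$$p^{-1/2}\sum_lg_{yl}^{\mu+1}g_{y'l}^{\mu+1}g_{zl}^{\mu+2}g_{z'l}^{\mu+2}\quad(y<y',\ z<z').$$

For $\pi\ne\pi'$ in a large cell, $Q^\mu(\pi,\pi')/\sqrt p$ is a mixed statistic. For $\pi=(y,z)$, the number $(Q^\mu(\pi,\pi)-p)/\sqrt p$ is a mixed statistic plus $\sigma_y^{\mu+1}+\sigma_z^{\mu+2}$.

Fix a large constant $t_0$. Call an index $y$ *moderate* if $|\sigma_y^\mu|<\sqrt{t_0}$ for all $\mu$. Call a set of $q^2$ indices *aligned* if all its mixed statistics lie in $(t_0,t_0+1)$. If $1+2\sqrt{t_0}\le\epsilon_0t_0/2$, then every aligned set of moderate indices satisfies (3.4) with tolerance $\epsilon_0/2$, $\kappa=p$ and $t=t_0\sqrt p$.

The summands of the different statistics are distinct products of Hermite polynomials, and hence uncorrelated. By the central limit theorem, as $p\to\infty$ the statistics of a group converge jointly to independent nondegenerate Gaussian variables. We first argue in this limit.

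For large $t_0$ and $L$, at least $3L/4$ indices are moderate with probability at least $7/8$. A given set is aligned with a probability $p_0>0$ that does not depend on $L$. Every mixed statistic involves at least two indices, so sets that pairwise share at most one index are aligned independently. By a greedy packing, any $\lceil L/4\rceil$ indices contain at least $c_qL^2$ such sets, where $c_q>0$. The probability that some $\lceil L/4\rceil$ indices contain no aligned set is therefore at most $2^L(1-p_0)^{c_qL^2}$, which is below $1/8$ for large $L$.

If both events occur, we can remove aligned sets of moderate indices one after another until at least half of the group is covered. This has probability at least $3/4$ in the limit. The existence of such a cover is an open condition on the statistics, so it has probability at least $2/3$ for all large $p$.

Different groups are independent. Except with probability exponentially small in $R$, at least half of them are covered in this way. This yields disjoint admissible blocks with at least $k/4-L\ge k/8$ indices, as required. □

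## 4. Discussion

The minima constructed here satisfy the hypothesis of the local convergence theorem in [15], and they survive sufficiently small perturbations of the data. A proof that ALS decomposes random tensors in the range of Theorem 3.6 can therefore not rest on the absence of spurious local minima. It has to use properties of the trajectory.

We do not claim that a random starting point is likely to reach these minima. They are shallow: the function that selects a point on the orbit enters $f$ with the factor $\delta^4=n^{-2}$. The constants obtained for random tensors are also far from practical values.

Two questions remain open. For sufficiently large $n$, the largest $r$ for which a random tensor of rank $R$ has a nondegenerate spurious local minimum lies, with high probability, between $cR^{3/2}$ and $R^2$. We do not know the correct exponent. We also do not know whether the results extend to orders higher than three, or to random tensors with $R>n$.
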